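# Best Arm Identification in Restless Markov Multi-Armed Bandits to Within an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence best arm identification when the arms are restless ergodic Markov chains whose transition probability matrices (TPMs) are known up to a permutation. Let $\epsilon$ be the permitted error probability and let $L=\log(1/\epsilon)$. Karthik, Reddy and Tan gave lower and upper bounds on the coefficient of $L$ in the optimal expected stopping time, and asked whether the two agree. We show that they always agree, and we determine the optimal expected stopping time to within an additive constant. For almost every instance, one policy comes within a constant of the optimum under all assignments of the TPMs at once. It needs no forced exploration and no constraint on the delays, and for a fixed instance it is computed in time polynomial in $L$. On the remaining instances the loss is $O(\log L)$. We also find all possible growth exponents of the second-order term. This term is always $O(\sqrt L)$, it is bounded for two arms, and for every $\alpha\in(0,1/2]$ it is $\Theta(L^\alpha)$ on some three-armed instance. On a non-empty open set of instances it is $\Theta(\log\log\log(1/\epsilon))$.

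## I. Introduction

A bandit has $K\ge2$ arms, each an ergodic Markov chain on the same finite state space. All the chains move at every time step, but only the selected one is seen. A decision entity is given the list of TPMs and is not told which arm carries which. It must name the arm with the largest stationary mean reward, err with probability at most $\epsilon$, and use few observations on average.

Let $\mathrm{OPT}_C(\epsilon)$ be the least expected number of observations under the assignment $C$, among policies that meet the error requirement under every assignment. The minimising policy may be tuned to $C$, so it is not evident that one policy can approach $\mathrm{OPT}_C(\epsilon)$ for all $C$. Throughout, $L=\log(1/\epsilon)$.

### A. The Maximum Delay Constraint and the First-Order Gap

The main theorem of Karthik, Reddy and Tan [1] states that
$$
\frac1{T^\star}\le\liminf_{\epsilon\downarrow0}\frac{\mathrm{OPT}_C(\epsilon)}{L}\le\limsup_{\epsilon\downarrow0}\frac{\mathrm{OPT}_C(\epsilon)}{L}\le\frac1{\lim_{R\to\infty}T_R^\star}.\tag{1}
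$$
Here $T^\star$ is the value of an infinite linear program, and $T_R^\star$ is its value when every arm must be selected at least once in every $R$ steps. Equality of the two ends is left open in [1]. Even with equality, (1) locates $\mathrm{OPT}_C(\epsilon)$ only to within $o(L)$.

### B. Forgoing the Delay Constraint and Steering the Log-Likelihood Ratios

The policy of [1] aims at fixed long-run sampling frequencies. We instead steer the vector of log-likelihood ratios (LLRs) into the region where stopping is allowed, using the current maximum likelihood estimate of the assignment. This estimate need not converge to the truth. However, every arm that it mislabels has been sampled only a few times. By symmetry, correcting the labels of such arms wastes only a few observations.

### C. Prior Works on Restless Bandits and Higher-Order Asymptotics

The first-order theory begins with Chernoff [3]. It was developed for best arm identification with independent observations in [4], for rested Markov arms in [5], for a restless odd arm in [6], and for finite controlled Markov chains in [9]. The closest successor of [1] is the work of Karthik, Tan, Mukherjee and Tajer [2]. It allows unknown TPMs from an exponential family and proves first-order optimality among policies with a fixed maximum delay. The recent lower bounds of [7] also carry a delay constraint. For a single uncontrolled chain, [8] gives a non-asymptotic lower bound and matches it to first order.

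Sharper results exist for independent observations. Without control of the sampling, Lorden [10] constructed nearly optimal tests, and [11] gives expansions with constant or square-root second-order terms. With control, Keener [12] gave sufficient conditions for second-order Bayes efficiency, and he and Lalley and Lorden [13] studied an associated control problem for a random walk. The idea of reducing a design problem to a first-passage problem comes from [12], [13]. We are not aware of a result of comparable precision for restless arms.

We borrow several other ideas. Travel times between states of a restless bandit are bounded through mixing in [14]. That a maximum likelihood controller learns only about the actions it uses goes back to [15]. Appendix E uses the barycentric spanners of [16]. The mechanism in Appendix G, rare decisions that are nearly tied, is the one behind the spectrum of regret exponents for the multisecretary problem [17]. Doubly exponential schedules, used in Appendix H, are familiar from learning with switching costs [18].

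### D. Contributions

- We show that $\mathrm{OPT}_C(\epsilon)=V(L)+O(1)$ on every instance, where $V(L)$ is the value of a first-passage problem.
- We give one policy whose expected stopping time is $\mathrm{OPT}_C(\epsilon)+O(1)$ for all $C$, under an explicit condition that holds almost everywhere. Without the condition, the excess is $O(\log L)$.
- We show that the possible growth exponents of $\mathrm{OPT}_C(\epsilon)-L/T^\star$ fill exactly the interval $[0,1/2]$, and that this difference is $\Theta(\log\log L)$ on an open set. In particular, no expansion $L/T^\star+\kappa_1\sqrt L+\kappa_2\log L+O(1)$ holds for almost every instance.
- We prove that $T^\star-T_R^\star=O(1/R)$ and that this rate is sharp. This answers the question in [1].

### E. Paper Organisation

Sections II–IV set up the model and the first-passage problem. Section V gives the lower bound. Sections VI and VII describe and analyse the policy. Section VIII treats the second-order term and states the main result. Section IX returns to $T_R^\star$, and Section X concludes. The longer proofs are in Appendices A–H.

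## II. Notations and Preliminaries

The model is that of [1]. The TPMs $P_1,\dots,P_K$ on the finite set $\mathcal S$ are irreducible and aperiodic, and have the same zero entries. Their stationary distributions are $\mu_1,\dots,\mu_K$. For a given $f:\mathcal S\to\mathbb R$, the mean $\sum_i f(i)\mu_k(i)$ is uniquely maximised at $k=1$. We call these data the *instance*.

Let $\mathcal C$ be the set of distinct rearrangements of $(P_1,\dots,P_K)$, and let $P_C^a$ be the TPM of arm $a$ under $C\in\mathcal C$. Let $\mathrm{Alt}(C)$ consist of the assignments whose best arm differs from that of $C$, and put $m=|\mathrm{Alt}(C)|$. The arms are independent, and their initial laws do not depend on $C$.

The rows of $P_k^d$ converge geometrically to the positive vector $\mu_k$ [19, Theorem 4.9]. Hence
$$
\Gamma=\sup\Big\{\Big|\log\frac{P_k^d(j|i)}{P_l^d(j|i)}\Big| : d\ge1,\ P_k^d(j|i)>0\Big\}<\infty .
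$$
The letters $B$ and $c$ denote positive constants that depend only on the instance and may change between occurrences. We take $\epsilon$ sufficiently small in terms of the instance. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the all-ones vector.

**Definition.** An instance is *separated* if, whenever $P_k\ne P_l$, we have $\mu_k\ne\mu_l$ and $P_k^d(\cdot|i)\ne P_l^d(\cdot|i)$ for all $d\ge1$ and $i\in\mathcal S$.

Repeated TPMs are allowed. Every instance with independent observations is separated. Each of the countably many excluded equalities is therefore a non-trivial algebraic condition on the entries. It follows that Lebesgue-almost every tuple of TPMs is separated.

### A. Policy and Problem Definition

At time $t=0,1,\dots$ a policy, which may be randomised, either selects an arm $A_t$ and observes its state, or stops and declares an arm. As in [1], it first selects arms $1,\dots,K$ in turn. Let $\tau$ be the total number of selections, and let $\mathcal F_n$ be the history of the first $n$ of them. Let $\Pi(\epsilon)$ be the set of policies that, under every assignment, stop and declare the best arm with probability at least $1-\epsilon$. Then
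$$
\mathrm{OPT}_C(\epsilon)=\inf_{\pi\in\Pi(\epsilon)}\mathbb E_C^\pi[\tau].
$$

## III. Delays, Last Observed States, and a Markov Decision Problem

For $t\ge K$, let $d_a(t)$ be the time since arm $a$ was last selected, and let $i_a(t)$ be the state seen then. The pair of vectors $s_t=(\underline d(t),\underline i(t))$ lies in a countable set $\mathbb S$. Its delays are distinct positive integers, one of which is $1$. Selecting $a$ in state $s=(\underline d,\underline i)$ returns $j$ with probability $(P_C^a)^{d_a}(j|i_a)$. The pair $(d_a,i_a)$ then becomes $(1,j)$, and the other delays increase by one. Call this kernel $Q_C(s'|s,a)$.

The constant in (1) is
$$
T^\star=\sup_\nu\min_{C'\in\mathrm{Alt}(C)}\sum_{s,a}\nu(s,a)\,D_{\rm KL}\big((P_C^a)^{d_a}(\cdot|i_a)\,\big\|\,(P_{C'}^a)^{d_a}(\cdot|i_a)\big),\tag{2}
$$
where $\nu$ ranges over probability distributions that satisfy the flow constraint
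$$
\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)Q_C(s'|s,a)\qquad\text{for all }s'\in\mathbb S.\tag{3}
$$
This is the version of $T^\star$ for which [1, Section IX] poses its question. Dropping (3) can only weaken the lower bound in (1).

For $R>K$, the constant $T_R^\star$ is defined in the same way, with $\nu$ restricted to pairs $(s,a)$ in which no delay exceeds $R$ and any arm of delay $R$ is the selected one. By symmetry, neither constant depends on $C$.

## IV. Log-Likelihood Ratios and a First-Passage Problem

Let $Z_{CC'}(n)$ be the LLR of $C$ against $C'$ after $n$ selections. We have $|Z_{CC'}(K)|\le K\Gamma$. Afterwards, observing $j$ on arm $a$ adds
$$
\log\frac{(P_C^a)^{d_a}(j|i_a)}{(P_{C'}^a)^{d_a}(j|i_a)}.\tag{4}
$$

Fix $C$ and restart the clock in a state $s$. A *rule* is a possibly randomised way of selecting arms from then on, which may use knowledge of $C$. Let $Y_n^{C'}$ be the sum of the first $n$ increments (4), and let $Y_n=(Y_n^{C'})_{C'\in\mathrm{Alt}(C)}$. For $b\in\mathbb R^m$ and $0\le k\le\infty$, define
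$$
\zeta_b=\inf\{n\ge0:Y_n\ge b\},\qquad V_{C,k}(s,b)=\inf_{\rm rules}\mathbb E_C[\zeta_b\wedge k],\qquad V(L)=\sup_sV_{C,\infty}(s,L\mathbf 1).
$$
By symmetry, $V(L)$ does not depend on $C$. *Uniform sampling* means selecting arms independently and uniformly at random.

**Lemma 1.** Under uniform sampling from any state, $\mathbb E_C\exp(-Y_n^{C'}/2)\le Be^{-cn}$ for every $C'\ne C$, and $\mathbb E_C\zeta_b\le B(1+\|b^+\|)$.

**Lemma 2.** For all $k\le\infty$, all states $s,s'$ and all $b,b'$,
$$
|V_{C,k}(s,b)-V_{C,k}(s',b')|\le B(1+\|b-b'\|).\tag{5}
$$

*Proof.* Both lemmas are proved in Appendix A. ∎

For $w\in\mathbb R_+^m$, let $J_n(s,w)$ be the largest value of $\mathbb E_C\langle w,Y_n\rangle$ over rules started at $s$.

**Lemma 3.** There is a continuous, convex, positively homogeneous function $h$ on $\mathbb R_+^m$ with $c\|w\|_1\le h(w)\le\Gamma\|w\|_1$ and $|J_n(s,w)-nh(w)|\le B\|w\|_1$. For each $w$ there is a function $v_w$ with $|v_w|\le B\|w\|_1$ and
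$$
h(w)+v_w(s)=\max_a\mathbb E_C\big[\langle w,Y_1\rangle+v_w(s_1)\,\big|\,s_0=s,\ A_0=a\big].\tag{6}
$$

*Proof.* See Appendix B. ∎

A rule is *$w$-greedy* if it always attains the maximum in (6). Summing (6) along a trajectory shows that, under any rule,
$$
\langle w,Y_n\rangle\le nh(w)+M_n^w+v_w(s_0)-v_w(s_n),\tag{7}
$$
with equality for a $w$-greedy rule. Here $M^w$ is a martingale started at zero, with increments bounded by $B\|w\|_1$.

## V. Lower Bound

We first identify $T^\star$ in terms of $h$.

**Lemma 4.** $T^\star=\min\{h(w):w\ge0,\ \|w\|_1=1\}$, and $T^\star-B/R\le T_R^\star\le T^\star$ for all $R>K$.

*Proof.* See Appendix B. ∎

**Proposition 1.** For every $C$, $\ \mathrm{OPT}_C(\epsilon)\ge V(L)-B$. Moreover, $V(L)\ge L/T^\star-B$.

*Proof.* At the stopping time of any policy in $\Pi(\epsilon)$, the expected shortfall of each LLR below $L$ is bounded. Uniform sampling removes the shortfall in bounded expected time. The details are in Appendix C. ∎

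## VI. Achievability

### A. A Finite Approximation of the First-Passage Problem

Let $N=\lceil L^2\rceil$. By geometric convergence there is $\bar d=O(\log N)$ such that all the matrices $P_k^{\bar d}$ are positive and
$$
|\log P_k^d(j|i)-\log P_k^{\bar d}(j|i)|\le N^{-2}\qquad\text{for all }d\ge\bar d\text{ and all }k,i,j.
$$
The corresponding rows are then within $N^{-2}$ in total variation.

In the *rounded model* for $C$, selecting $a$ returns $j$ with probability $(P_C^a)^{d_a\wedge\bar d}(j|i_a)$. The *rounded increment* is obtained from (4) by replacing $d_a$ with $d_a\wedge\bar d$ and rounding the logarithms of the numerator and denominator to the nearest multiples of $1/N$. It differs from (4) by at most $3/N$.

Let $U_{C,k}$ be the analogue of $V_{C,k}$ in this model. Thus $U_{C,k}(s,b)=0$ if $k=0$ or $b\le0$, and otherwise
$$
U_{C,k}(s,b)=1+\min_a\hat{\mathbb E}_C\big[U_{C,k-1}(s_1,b-\hat Y_1)\,\big|\,s_0=s,\ A_0=a\big],\tag{8}
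$$
where hats refer to the rounded model.

**Lemma 5.** For $k\le N$, $|U_{C,k}-V_{C,k}|\le B$. Consequently $U_{C,k}$ also satisfies (5).

*Proof.* Run the same rule in both models. The observations can be coupled so that they agree for $k$ steps, except with probability at most $1/N$. When they agree, $\|Y_t-\hat Y_t\|\le3$ for $t\le k$. Hence
$$
V_{C,k}(s,b-3\cdot\mathbf 1)-1\le U_{C,k}(s,b)\le V_{C,k}(s,b+3\cdot\mathbf 1)+1,
$$
and Lemma 2 applies. ∎

### B. A Policy for Finding the Best Arm

Let $\hat Z_{CC'}(n)$ be the sum of the rounded increments of the observations made at times $K,\dots,n-1$. For $n\le N$ it is within $K\Gamma+3$ of $Z_{CC'}(n)$. Put
$$
b_C(n)=\big(L+\log m+K\Gamma+3-\hat Z_{CC'}(n)\big)_{C'\in\mathrm{Alt}(C)} .
$$

---

**Policy First-Passage-BAI (FP-BAI).** The parameters are $\epsilon$ and an integer $n_0\in[K,N]$. After selecting each arm once, do the following for $n=K,K+1,\dots$

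1. Let $\bar C(n)$ be an assignment of maximum likelihood. Keep $\bar C(n-1)$ if it is still a maximiser.
2. If $Z_{\bar C(n)C'}(n)\ge L+\log m$ for all $C'\in\mathrm{Alt}(\bar C(n))$, stop and declare the best arm of $\bar C(n)$.
3. Otherwise, if $n_0\le n<N$, select an arm attaining the minimum in (8) for $U_{\bar C(n),N-n}(s_n,b_{\bar C(n)}(n))$. If $n<n_0$ or $n\ge N$, select an arm uniformly at random.

---

The stopping rule has the following property:
$$
\text{if some }C\text{ has }Z_{CC'}(n)\ge L+\log m\text{ for all }C'\in\mathrm{Alt}(C),\text{ then }\tau\le n.\tag{9}
$$
Indeed, $\bar C(n)$ is at least as likely as $C$, so it has the same best arm and passes the test in step 2. In particular, $b_C(n)\not\le0$ for every $C$ whenever $n<\tau\wedge N$, so step 3 is well defined.

The function $U_{C,k}$ depends on the delays only through $d_a\wedge\bar d$. Each coordinate of $b$ that is needed takes $O(N^2)$ values. For a fixed instance, backward induction in (8) therefore takes $O(\bar d^KN^{2m+1})$ arithmetic operations, which is polynomial in $L$. The delays are truncated only in this table, and a long delay never forces a selection.

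## VII. Results on the Performance of Policy FP-BAI

### A. Desired Error Probability

**Lemma 6.** FP-BAI belongs to $\Pi(\epsilon)$. This remains true if its selections at times $K\le n<N$ are changed arbitrarily.

*Proof.* The policy samples uniformly from time $N$, so it stops almost surely by Lemma 1 and (9). An error under $C$ requires $Z_{C'C}(n)\ge L+\log m$ for some $n$ and some $C'\in\mathrm{Alt}(C)$. Under $C$, each $\exp Z_{C'C}(n)$ is a martingale of mean one. Ville's maximal inequality and a union bound give error probability at most $\epsilon$. ∎

### B. Upper Bound on the Expected Stopping Time

**Proposition 2.** The following hold for every $C$.

(a) If the instance is separated and $n_0=K$, then FP-BAI has $\mathbb E_C\tau\le V(L)+B$.

(b) On any instance, if $n_0=\lceil\kappa_0\log L\rceil$ for a sufficiently large constant $\kappa_0$, then FP-BAI has $\mathbb E_C\tau\le V(L)+B\log L$.

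(c) On any instance, $\mathrm{OPT}_C(\epsilon)\le V(L)+B$.

*Proof.* We use the table value of the current estimate as a potential function, and bound the costs of selecting mislabelled arms and of changing the estimate. See Appendix D. ∎

## VIII. The Second-Order Term and the Main Result

### A. The Growth of $V(L)-L/T^\star$

**Proposition 3.** On every instance, $V(L)\le L/T^\star+B\sqrt L$. If $K=2$, then $V(L)\le L/T^\star+B$.

*Proof.* See Appendix E. ∎

**Proposition 4.** For each $\alpha\in(0,1/2]$ there is a separated instance with $K=3$, $|\mathcal S|=12$ and positive TPMs on which $V(L)-L/T^\star=\Theta(L^\alpha)$.

*Proof.* For $\alpha<1/2$, two LLRs can be rebalanced at a cost of order $\lambda^d$ when a certain delay equals $d$, which happens with frequency of order $3^{-d}$. Removing an imbalance of order $\sqrt L$ requires $3^d\lesssim\sqrt L$, and costs order $L^\alpha$ if $\lambda=3^{2\alpha-1}$. The full proof is in Appendix G. ∎

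**Proposition 5.** For $K=3$, $|\mathcal S|=9$ and a suitable $f$, there is a non-empty open set of triples of TPMs on which $V(L)-L/T^\star=\Theta(\log\log L)$.

*Proof.* In these instances every change of arm wastes almost one observation, and order $\log\log L$ changes are needed to balance the LLRs. The full proof is in Appendix H. ∎

### B. Main Result

**Theorem 6.** Consider any instance as in Section II. There is a constant $B$ such that statements 1 and 2 hold for all sufficiently small $\epsilon$ and all $C\in\mathcal C$, with $L=\log(1/\epsilon)$.

1. We have $\lim_{R\to\infty}T_R^\star=T^\star$, and
$$
|\mathrm{OPT}_C(\epsilon)-V(L)|\le B,\qquad -B\le\mathrm{OPT}_C(\epsilon)-\frac L{T^\star}\le B\sqrt L .
$$
2. The policy FP-BAI, with $n_0$ as in Proposition 2, does not depend on $C$, belongs to $\Pi(\epsilon)$, and satisfies
$$
\mathbb E_C[\tau]\le\mathrm{OPT}_C(\epsilon)+\begin{cases}B&\text{if the instance is separated},\\ B\log L&\text{otherwise.}\end{cases}
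$$

Furthermore, $\mathrm{OPT}_C(\epsilon)-L/T^\star$ is bounded when $K=2$. For each $\alpha\in(0,1/2]$ it is $\Theta(L^\alpha)$ on some separated three-armed instance. It is $\Theta(\log\log L)$ on a non-empty open set of three-armed instances.

*Proof.* Propositions 1 and 2(c) give $|\mathrm{OPT}_C(\epsilon)-V(L)|\le B$. The rest of statement 1 follows from Lemma 4 and Propositions 1 and 3. Statement 2 follows from Lemma 6 and Propositions 1 and 2. The final assertions follow from Propositions 3–5. ∎

## IX. On the Rate of Convergence of $T_R^\star$ to $T^\star$

The rate $1/R$ in Lemma 4 cannot be improved. Take two arms with independent observations, such that $D_1=D_{\rm KL}(\mu_1\|\mu_2)$ exceeds $D_2=D_{\rm KL}(\mu_2\|\mu_1)$, and let $C=(P_1,P_2)$. Then $T^\star=h(1)=D_1$.

By (3), $\nu(d_2=1)=\nu(a=2)$ and $\nu(d_2=d+1)\le\nu(d_2=d)$. If the delays are at most $R$, it follows that $\nu(a=2)\ge1/R$. Hence
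$$
T_R^\star\le T^\star-\frac{D_1-D_2}{R}.
$$
For each fixed $R$, the guarantee $L/T_R^\star$ therefore exceeds the optimum by a term linear in $L$. The example also shows that the equality $T_R^\star=T^\star$ for finite $R$, asserted for independent observations in [1, Lemma 7], can fail. The conclusion drawn there about the limit is correct.

## X. Concluding Remarks and Discussion

1. On separated instances, not knowing the assignment costs only a bounded number of observations compared with a policy tuned to it. We do not know whether the term $B\log L$ is needed on any other instance.
2. The constants depend on the instance, and $m$ can be as large as $(K-1)(K-1)!$. We make no claim of efficiency in $K$.
3. The TPMs are known up to a permutation, as in [1]. The proof of Proposition 2(a) uses both the finiteness and the symmetry of $\mathcal C$, and does not cover the unknown TPMs of [2].

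## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Choose $a,i,j$ with $P_C^a(j|i)\ne P_{C'}^a(j|i)$, and choose $M$ such that $(P_C^a)^M$ is positive. Consider $M+2$ uniform selections from any state. Let $E$ be the event that the last two selections are of arm $a$ and the first of these two shows $i$. Let $F\subset E$ be the event that, in addition, the second shows $j$.

Then $\mathbb P_C(E)\ge c$ and $\mathbb P_C(F)=\mathbb P_C(E)P_C^a(j|i)$, and the same factorisation holds under $C'$. Thus
$$
\mathbb P_C(E)\,|P_C^a(j|i)-P_{C'}^a(j|i)|\le|\mathbb P_C(F)-\mathbb P_{C'}(F)|+|\mathbb P_C(E)-\mathbb P_{C'}(E)|.
$$
So the two laws of the block are at total variation distance at least $c$, uniformly in the starting state. Their Bhattacharyya coefficient, which equals $\mathbb E_C\exp(-Y_{M+2}^{C'}/2)$, is then at most $\sqrt{1-c^2}$. Iterating over blocks proves the first claim.

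Markov's inequality now gives $\mathbb P_C(\zeta_b>n)\le Be^{\|b^+\|/2-cn}$. Summing the minimum of this bound and $1$ proves the second claim. ∎

### B. Imitating One State from Another

Suppose that the state is $s$, and that we wish to run a rule designed for $s'=(\underline d',\underline i')$. Let $r_a$ be the rank of $d_a'$ in increasing order, so that $r_a\le d_a'$. Draw independent auxiliary variables $x_a\sim(P_C^a)^{d_a'-r_a}(\cdot|i_a')$.

Sweep repeatedly through the arms in decreasing order of rank, until a single sweep shows $x_a$ on every arm $a$. Let $\sigma$ be the number of selections used. The outcomes of successive sweeps form a finite Markov chain with the irreducible TPM $\bigotimes_a(P_C^a)^K$. Hence $\mathbb E\sigma\le B$.

Given $(x_a)_a$ and the history, the arms at time $\sigma$ are independent with laws $(P_C^a)^{r_a}(\cdot|x_a)$. After averaging, they are independent with laws $(P_C^a)^{d_a'}(\cdot|i_a')$, exactly as in state $s'$.

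From time $\sigma$, run the given rule as if the state were $s'$. Let $\tilde Y_n$ be the LLR vector computed under this pretence. It has the same law as the process $Y$ under the given rule started at $s'$. Pretended and actual increments differ only at the first selection of each arm, so
$$
\|Y_{\sigma+n}-\tilde Y_n\|\le\Gamma\sigma+2K\Gamma\qquad\text{for all }n.\tag{10}
$$

### C. Proof of Lemma 2

Imitate any rule designed for $s'$, and let $\tilde\zeta$ be the first $n$ with $\tilde Y_n\ge b'$. If $\tilde\zeta<k$, switch to uniform sampling at time $\sigma+\tilde\zeta$. By (10) and Lemma 1,
$$
\mathbb E[\zeta_b\wedge k]\le\mathbb E[\tilde\zeta\wedge k]+B(1+\|b-b'\|+\mathbb E\sigma).
$$
Take the infimum over the imitated rule, and then exchange $(s,b)$ and $(s',b')$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

By (10), $\mathbb E\|Y_n-\tilde Y_n\|\le B$. Hence $|J_n(s,w)-J_n(s',w)|\le B\|w\|_1$.

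The sequence $\sup_sJ_n$ is subadditive and $\inf_sJ_n$ is superadditive. By Fekete's lemma they have a common growth rate $h(w)$, and $\inf_sJ_n\le nh(w)\le\sup_sJ_n$. This bounds $|J_n-nh|$ as claimed. Convexity, homogeneity, the $\Gamma$-Lipschitz property and the upper bound on $h$ pass to the limit from $J_n/n$. The lower bound on $h$ follows from Lemma 1 and Jensen's inequality.

Let $\mathcal T$ be the operator applied to $v_w$ on the right of (6), so that $J_{n+1}=\mathcal TJ_n$. Put $u=\limsup_n(J_n-nh)$. The operator is monotone and each state has finitely many successors, so $u+h\le\mathcal Tu$. Therefore $\mathcal T^nu-nh$ is non-decreasing in $n$. It is bounded in absolute value by $\sup|u|+\sup|J_n-nh|\le B\|w\|_1$. Its pointwise limit solves (6). ∎

### B. Proof of Lemma 4

Let $g$ be the minimum in the statement, attained at $w$. Integrate the inequality contained in (6) against any $\nu$ satisfying (3). The terms in the bounded function $v_w$ cancel. So the $w$-average of the sums in (2) is at most $g$, which gives $T_R^\star\le T^\star\le g$.

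For the converse, fix a state $s$. The attainable values of $\mathbb EY_n$ form a polytope. By the minimax theorem, some rule satisfies
$$
\min_{C'\in\mathrm{Alt}(C)}\mathbb EY_n^{C'}=\min_{w\ge0,\ \|w\|_1=1}J_n(s,w)\ge ng-B .
$$
Sample in periods of length $R$. In each period, select arms $1,\dots,K$ in turn, and then use this rule with $n=R-K$. No delay exceeds $R$, and an arm of delay $R$ is always selected.

The expected state-action frequencies live on a finite set. Any limit point of them satisfies (3), and so is feasible for $T_R^\star$. Expected increments are non-negative during the first $K$ steps of a period. Hence $T_R^\star\ge((R-K)g-B)/R\ge g-B/R$. Letting $R\to\infty$ gives $T^\star=g$. ∎

## Appendix C: Proof of Proposition 1

Take $\pi\in\Pi(\epsilon)$ with $\mathbb E_C\tau<\infty$, and take $C'\in\mathrm{Alt}(C)$. Write $Z=Z_{CC'}(\tau)$. For any $F\in\mathcal F_\tau$, summing over stopped histories gives
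$$
\mathbb P_C(F,\ Z\le L-x)\le e^{L-x}\,\mathbb P_{C'}(F).
$$
Apply this to the event that the best arm of $C$ is declared, and also to the sure event. We obtain
$$
\mathbb P_C(Z\le L-x)\le\min\{\epsilon+e^{-x},\ e^{L-x}\}.
$$
Integrating the first bound over $[0,L]$ and the second over $[L,\infty)$ gives $\mathbb E_C(L-Z)^+\le L\epsilon+2\le3$.

Now follow $\pi$ until $\tau$, and sample uniformly afterwards. By Lemma 1, all $m$ LLRs are simultaneously at least $L$ after expected time at most $\mathbb E_C\tau+B$. Conditioning on $\mathcal F_K$ and using Lemma 2 with $|Z_{CC'}(K)|\le K\Gamma$, we get $V(L)\le\mathbb E_C\tau+B$.

For the second claim, let $w$ attain the minimum in Lemma 4 and let $\zeta=\zeta_{L\mathbf 1}$. If $\mathbb E\zeta<\infty$, optional stopping in (7) gives $L\le\mathbb E\langle w,Y_\zeta\rangle\le T^\star\mathbb E\zeta+B$. ∎

## Appendix D: Proof of Proposition 2

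Let $C$ be the true assignment. Imagine that uniform sampling continues after $\tau$, so that the LLRs and $\bar C(n)$ are defined for all $n$. Call arm $a$ *mislabelled* at time $n$ if $P_{\bar C(n)}^a\ne P_C^a$.

### A. A Potential Inequality

Define
$$
\Psi_n=U_{\bar C(n),N-n}\big(s_n,b_{\bar C(n)}(n)\big),\qquad\Psi_{n+1}'=U_{\bar C(n),N-n-1}\big(s_{n+1},b_{\bar C(n)}(n+1)\big).
$$
Let $n_0\le n<\tau\wedge N$. By (8), $\Psi_n-1$ is the mean of $\Psi_{n+1}'$ when the next observation is drawn from the rounded model for $\bar C(n)$.

If $A_n$ is not mislabelled, the true law of this observation is within $N^{-2}$ of the rounded law. Since $0\le U\le N$, the mean changes by at most $1/N$. If $A_n$ is mislabelled, the mean changes by at most $B$, because all possible values of $\Psi_{n+1}'$ are within $B$ of one another by Lemma 5. Thus
$$
\mathbb E_C[\Psi_{n+1}'\mid\mathcal F_n,A_n]\le\Psi_n-1+\frac1N+B\,\mathbb I\{A_n\text{ is mislabelled at time }n\}.
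$$

Over the range $n_0\le n<\tau\wedge N$, let $F$ count the selections of mislabelled arms, and let $\Delta=\sum_n(\Psi_{n+1}-\Psi_{n+1}')^+$. Only changes of the estimate contribute to $\Delta$. Lemmas 2 and 5 give $\Psi_{n_0}\le V(L)+Bn_0$. Summing the last display, we obtain
$$
\mathbb E_C[\tau\wedge N]\le V(L)+Bn_0+B\,\mathbb E_CF+\mathbb E_C\Delta.\tag{11}
$$

### B. Separated Instances

Let $N_a(n)$ count the selections of arm $a$ among the first $n$. Let $\mathcal D(C_1,C_2)$ be the set of arms on which two assignments differ.

By separation and the convergence of $P_k^d$, there is $\beta<1$ that bounds the Bhattacharyya coefficient of $P_k^d(\cdot|i)$ and $P_l^d(\cdot|i)$ for all $d,i$ and all $P_k\ne P_l$. Hence, for $C'\ne C$,
$$
\beta^{-\sum_{a\in\mathcal D(C,C')}N_a(n)}\exp\big(-Z_{CC'}(n)/2\big),\qquad n\ge K,
$$
is a non-negative supermartingale with initial value at most $B$. Define
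$$
H=\sup\Big\{\sum_{a\in\mathcal D(C,C')}N_a(n):\ n\ge K,\ C'\ne C,\ Z_{CC'}(n)\le0\Big\},
$$
with $\sup\emptyset=0$. Ville's inequality gives $\mathbb P_C(H\ge k)\le B\beta^k$. An arm that is mislabelled at time $n$ has $N_a(n)\le H$, because $Z_{C\bar C(n)}(n)\le0$. Therefore $F\le KH$.

Consider a change from $C_1=\bar C(n)$ to $C_2=\bar C(n+1)$, and put $\mathcal D=\mathcal D(C_1,C_2)$. Each $a\in\mathcal D$ is mislabelled at time $n$ or at time $n+1$, so $N_a(n+1)\le H+1$. Moreover $A_n\in\mathcal D$. Otherwise $Z_{C_1C_2}$ would not have moved, $C_1$ would still be a maximiser, and step 1 would have kept it. It follows that there are at most $KH$ changes.

To bound the cost of one change, choose a permutation $\varrho$ of the arms that fixes every arm outside $\mathcal D$ and satisfies $P_{C_2}^a=P_{C_1}^{\varrho(a)}$. For an assignment $C'$, define $C'\varrho$ by $P_{C'\varrho}^a=P_{C'}^{\varrho(a)}$. The map $C'\mapsto C'\varrho$ is a bijection from $\mathrm{Alt}(C_1)$ to $\mathrm{Alt}(C_2)$. Relabelling the arms gives
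$$
U_{C_2,k}(s,b)=U_{C_1,k}(s',b'),\qquad b'_{C'}=b_{C'\varrho},
$$
where $s'$ is the relabelled state.

Observations on arms outside $\mathcal D$ contribute equally to $\hat Z_{C_2,C'\varrho}(n+1)$ and to $\hat Z_{C_1C'}(n+1)$. These two numbers therefore differ by at most $B\sum_{a\in\mathcal D}N_a(n+1)\le B(H+1)$. By Lemma 5, $\Psi_{n+1}-\Psi_{n+1}'\le B(H+1)$. Hence $\Delta\le BH(H+1)$, and $\mathbb E_CF+\mathbb E_C\Delta\le B$.

### C. General Instances

For (b), apply Ville's inequality to the supermartingales $\exp(-Z_{CC'}(n)/2)$, $n\ge n_0$, and use Lemma 1. If $\kappa_0$ is large enough,
$$
\mathbb P_C\big(\bar C(n)\ne C\text{ for some }n\ge n_0\big)\le Be^{-cn_0}\le BN^{-2}.
$$
Outside this event $F=\Delta=0$. We always have $F\le N$ and $\Delta\le N^2$. So again $\mathbb E_CF+\mathbb E_C\Delta\le B$.

For (c), take $n_0=K$ and use the fixed assignment $C$ in place of $\bar C(n)$ in step 3 and in the potential. This policy belongs to $\Pi(\epsilon)$ by Lemma 6. Under $C$ it satisfies (11) with $F=\Delta=0$.

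### D. The Final Steps

In all three cases, (11) and Lemma 1 give $\mathbb E_C[\tau\wedge N]\le V(L)+Bn_0\le BL$. Thus $\mathbb P_C(\tau>N)\le BL/N$. By (9) and Lemma 1,
$$
\mathbb E_C(\tau-N)^+\le BL\,\mathbb P_C(\tau>N)+B\sum_{C'\in\mathrm{Alt}(C)}\mathbb E_C\big[Z_{CC'}(N)^-\big]\le B.
$$
Here we used $N\ge L^2$ and $\mathbb E_C[Z_{CC'}(N)^-]\le\mathbb E_Ce^{-Z_{CC'}(N)}=1$. ∎

## Appendix E: Proof of Proposition 3

If $K=2$, then $m=1$ and $h(1)=T^\star$. Under a $1$-greedy rule, (7) gives $T^\star\mathbb E[\zeta_L\wedge n]\le L+\Gamma+B$ for all $n$. This proves the second claim.

In general, the set $W=\{w\ge0:h(w)\le1\}$ is compact and convex. It contains every $w\ge0$ with $\|w\|_1\le1/\Gamma$. Its support function $\Phi(b)=\max_{w\in W}\langle w,b\rangle$ is Lipschitz and satisfies $\|b^+\|\le\Gamma\Phi(b)$. By Lemma 4, $\Phi(L\mathbf 1)=L/T^\star$. We reduce $\Phi$ in phases.

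### A. The Rule Used in One Phase

Suppose that the remaining target $b$ has $x=\Phi(b)\ge x_0$, where $x_0$ is a large constant. The cap
$$
W_b=\{w\in W:\langle w,b\rangle\ge x-\sqrt x\}
$$
has non-empty interior. Let $w_0,\dots,w_m\in W_b$ span a simplex of maximum volume. By Cramer's rule, every point of $W_b$ is an affine combination of these points with coefficients in $[-1,1]$.

Let $\bar w$ be the average of $w_0,\dots,w_m$. Since $\bar w/h(\bar w)\in W$, we have $x\,h(\bar w)\ge\langle\bar w,b\rangle$, and so $h(\bar w)\ge1-x^{-1/2}$. Run a $\bar w$-greedy rule. Put
$$
e_t(w)=t-\langle w,Y_t\rangle,\qquad E_t=\sum_{j=0}^m|e_t(w_j)|=(m+1)e_t(\bar w)+2\sum_{j=0}^me_t(w_j)^- .
$$
The function $e_t$ is affine, so $|e_t|\le E_t$ on $W_b$. By (7),
$$
e_t(w_j)\ge-M_t^{w_j}-B,\qquad e_t(\bar w)\le t/\sqrt x-M_t^{\bar w}+B .
$$
Doob's inequality now gives
$$
\mathbb E\max_{t\le\lceil\gamma x\rceil}E_t\le B\big(\gamma\sqrt x+\sqrt{\gamma x}+1\big)\le\sqrt x/4,
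$$
provided that the constant $\gamma>0$ is small and $x_0$ is large.

End the phase at $\sigma=\min\{t:E_t>\sqrt x/2\}\wedge\lceil\gamma x\rceil$. By Markov's inequality, $\mathbb E\sigma\ge\gamma x/2$.

### B. The Progress Made in One Phase

Suppose that $E_t\le\sqrt x/2$. The quantity $t+\Phi(b-Y_t)$ is the maximum over $W$ of the affine function $G(w)=\langle w,b\rangle+e_t(w)$. On $W_b$ we have $G\le x+\sqrt x/2$.

Let $w^*$ maximise $\langle w,b\rangle$ over $W$, so that $G(w^*)\ge x-\sqrt x/2$. For $w\in W\setminus W_b$, the segment from $w^*$ to $w$ contains a point $w'$ with $\langle w',b\rangle=x-\sqrt x$. There $G(w')\le x-\sqrt x/2\le G(w^*)$. So $G$ is non-increasing along the segment, and $G(w)\le G(w^*)$. We conclude that $t+\Phi(b-Y_t)\le x+\sqrt x/2$.

Apply this at $t=\sigma-1$, and write $x'=\Phi(b-Y_\sigma)$. For large $x_0$ we obtain $\sigma+x'\le x+\sqrt x$. By concavity of the square root,
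$$
\mathbb E\sqrt{x'}\le\sqrt x+\frac{\sqrt x-\mathbb E\sigma}{2\sqrt x}\le\Big(1-\frac\gamma8\Big)\sqrt x .
$$
Together these give
$$
\mathbb E\Big[\sigma+x'+\frac8\gamma\sqrt{x'}\Big]\le x+\frac8\gamma\sqrt x .
$$
Start from $x=L/T^\star$ and repeat phases until $\Phi$ of the remaining target is below $x_0$. By the last inequality, this takes expected time at most $L/T^\star+B\sqrt L$. The remaining target then has $\|b^+\|\le\Gamma x_0$, and Lemma 1 completes the proof. ∎

## Appendix F: A Lemma on Sampling in Stages

The upper bounds in Propositions 4 and 5 both use the following lemma.

**Lemma 7.** Fix $w\in\mathbb R_+^m$, $\delta>0$, $p\in(1,2]$ and $\kappa\in\{0,1\}$. Suppose that for every state, every $x\ge1$ and every $\xi$ with $\|\xi\|\le\delta x$, there are a rule, a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable vector $Y'\le Y_\sigma$ such that
$$
\mathbb E\|Y'-x\mathbf 1-\xi\|^4\le Bx^2,\qquad\mathbb E[\sigma-\langle w,Y'\rangle]\le B\big(1+\kappa x^{1-p}\|\xi\|^p\big).\tag{12}
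$$
Let $L=x_0>x_1>\dots>x_k\ge1$ satisfy $x_j\le x_{j-1}/2$. Then
$$
V(L)\le L\|w\|_1+Bx_k+B\sum_{j=1}^k\Big(1+\frac{x_{j-1}^2}{x_j^3}+\kappa\,x_j^{1-p}x_{j-1}^{p/2}\Big).
$$

*Proof.* Put $b_0=L\mathbf 1$ and $\xi_0=0$. In stage $j$, apply the hypothesis with $x=x_{j-1}-x_j$ and $\xi=\xi_{j-1}$, obtaining $\sigma_j$ and $Y_j'$. Set $b_j=b_{j-1}-Y_j'$ and $\xi_j=b_j-x_j\mathbf 1$. The true remaining target is at most $b_j$.

Let $J$ be the first $j$ such that $j=k$ or $\|\xi_j\|>\delta x_j/2$. Every stage up to $J$ is then admissible, and $\mathbb E[\|\xi_j\|^4;\,J\ge j]\le Bx_{j-1}^2$. After stage $J$, finish by uniform sampling. Since $\sum_{j\le J}Y_j'=L\mathbf 1-b_J$, the expected total time is at most
$$
L\|w\|_1+\mathbb E\sum_{j\le J}\big(\sigma_j-\langle w,Y_j'\rangle\big)+B\,\mathbb E(1+\|b_J\|).
$$
In the sum, stage $1$ contributes at most $B$. By (12) and Jensen's inequality, stage $j+1$ contributes at most $B(1+\kappa x_j^{1-p}x_{j-1}^{p/2})$. Finally, the definition of $J$ gives $1+\|b_J\|\le Bx_k+B\sum_{j\le J}\|\xi_j\|^4/x_j^3$. Taking expectations proves the lemma. ∎

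## Appendix G: Proof of Proposition 4

### A. The Instance

Put $\lambda=3^{2\alpha-1}$ if $\alpha<1/2$, and $\lambda=0$ if $\alpha=1/2$. A state of an arm is $(u,y,z)\in\{-1,0,1\}\times\{0,1\}^2$, and $f(u,y,z)=-z$. Given the present state, the components of the next state $(u',y',z')$ are independent, with the following laws.

- Under $P_1$: $u'$ is uniform, $y'=y$ with probability $(1+\sqrt\lambda)/2$, and $z'\sim\mathrm{Ber}(e^{-\Lambda})$.
- Under $P_2=P_3$: $u'$ and $y'$ are uniform, and $z'\sim\mathrm{Ber}(q_u)$, where $q_{-1}=1/4$, $q_1=3/4$ and $q_0\in[1/4,3/4]$.

The constant $\Lambda$ will be large. The law of $z$ shows that $P_1$ is best and that the instance is separated.

Let $C=(P_1,P_2,P_3)$. There are two alternatives, which place $P_1$ on arm 2 or on arm 3. Write $Y^{(2)},Y^{(3)}$ for their coordinates. Selecting $a\in\{2,3\}$ changes only $Y^{(a)}$. Put
$$
\ell(q)=D_{\rm KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(e^{-\Lambda})\big)=q\Lambda+O(1),\qquad\gamma_d=-\tfrac12\log(1-\lambda^d).
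$$
In this subsection and the next, $O(1)$ is uniform in $\Lambda$ and $q_0$. The mean increment on arm $a\in\{2,3\}$ is
$$
\rho_u=\ell(q_u)+\gamma_1\ \text{ at delay }1,\qquad r_d=\ell\Big(\frac{1+q_0}3\Big)+\gamma_d\ \text{ at delay }d\ge2,
$$
where $u$ is the first component last seen on that arm. Define
$$
\bar r_d=\frac23\sum_{k\ge0}3^{-k}r_{d+k},\qquad\eta_d=r_d-\bar r_{d+1},\qquad g=\frac13\rho_1+\frac23\bar r_2 .
$$
Then $\bar r_d=\frac23r_d+\frac13\bar r_{d+1}$. Also $\gamma_d-\gamma_{d+1}\le\eta_d\le\gamma_d$, so that $c\lambda^d\le\eta_d\le B\lambda^d$.

We have $\rho_0-\bar r_2=\Lambda(2q_0-1)/3+O(1)$. If $\alpha<1/2$, use the intermediate value theorem to choose $q_0=1/2+O(1/\Lambda)$ with $\rho_0=\bar r_2$. If $\alpha=1/2$, take $q_0=1/4$.

### B. The Sum of the Two LLRs

Call a state of the decision problem *ordinary* if the arm selected last is 2 or 3. Call that arm *current*. Let $u$ be the first component just seen on it, and let $d\ge2$ be the delay of the other arm in $\{2,3\}$. To *stay* is to select the current arm, and to *switch* is to select the other one.

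A selection is *regular* if the state is ordinary and the selection stays when $u=1$ or switches when $u\ne1$. For $\alpha<1/2$, staying when $u=0$ is called *cheap*.

On ordinary states let
$$
v=\begin{cases}\rho_1+\bar r_{d+1}-g,&u=1,\\ r_d+\bar r_2-g,&u\ne1,\end{cases}
$$
and on the other states let $v=r_2+\bar r_2-g+1$. On ordinary states, the average of $v$ over $u$ is $\bar r_d$. Define the *gap* of selecting $a$ in state $s$ as
$$
g+v(s)-\mathbb E\big[Y_1^{(2)}+Y_1^{(3)}+v(s_1)\,\big|\,s_0=s,\ A_0=a\big].
$$
The expectation equals $\rho_u+\bar r_{d+1}$ for a stay and $r_d+\bar r_2$ for a switch. So regular selections have gap $0$, and cheap selections have gap $\eta_d$.

For large $\Lambda$, every other selection has gap at least $1$:

- For the remaining stays and switches, the gap is at least $\Lambda/6-O(1)$.
- For arm 2 or 3 in a state that is not ordinary, the expectation is at most $r_2+\bar r_2$.
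- For arm 1, the mean increment of each coordinate is at most $\log8$, and $v$ rises by at most $O(1)$. The gap is at least $g-O(1)\ge\Lambda/2-O(1)$.

Fix such a $\Lambda$. Let $G_n$ be the sum of the first $n$ gaps. Since $v$ is bounded, every stopping time $\sigma$ of finite mean satisfies
$$
\big|\,g\,\mathbb E\sigma-\mathbb E[Y_\sigma^{(2)}+Y_\sigma^{(3)}+G_\sigma]\,\big|\le B.\tag{13}
$$

### C. The Difference of the Two LLRs

Let $X=Y^{(2)}-Y^{(3)}$. Put $\varsigma=1$ if arm 2 is current and $\varsigma=-1$ if arm 3 is. On ordinary states let
$$
\chi=\begin{cases}\varsigma\,(\rho_1+\frac34g-\bar r_{d+1}),&u=1,\\ -\varsigma\,(r_d+\frac34g-\bar r_2),&u\ne1,\end{cases}
$$
and let $\chi=0$ elsewhere. The average of $\chi$ over $u$ is $\varsigma(\frac34g-\bar r_d)$. Substitution shows that the conditional drift of $X_t+\chi(s_t)$ is
$$
0\ \text{ at a regular selection},\qquad\varsigma\big(\tfrac32g+\eta_d\big)\ \text{ at a cheap selection}.\tag{14}
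$$
At all other selections the drift is bounded.

Let $M$ be the martingale part of $X_t+\chi(s_t)$. Its increments are bounded. On arms 2 and 3 their conditional variance is at least $c$, because $z'$ contributes a non-degenerate term that is independent of $(u',y')$.

### D. The Lower Bound

Let $\zeta=\zeta_{L\mathbf 1}$. By Lemma 1 it suffices to consider rules with $\mathbb E\zeta\le BL$. Since $Y_\zeta^{(2)}+Y_\zeta^{(3)}\ge2L+|X_\zeta|$, (13) gives
$$
g\,\mathbb E\zeta-2L\ge\mathbb E\big[|X_\zeta|+G_\zeta\big]-B.\tag{15}
$$
We show that the expectation on the right is at least $cL^\alpha$.

Put $n=\lfloor L/\Gamma\rfloor$, so that $\zeta\ge n$. If $\mathbb EG_\zeta\ge n/2$, there is nothing to prove. Otherwise arm 1 takes at most $n/2$ of the first $n$ selections on average, so $\mathbb EM_n^2\ge cn$. Bounded increments give $\mathbb EM_n^4\le Bn^2$. By optional stopping and Hölder's inequality,
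$$
\mathbb E|M_\zeta|\ge\mathbb E|M_n|\ge\frac{(\mathbb EM_n^2)^{3/2}}{(\mathbb EM_n^4)^{1/2}}\ge c\sqrt L .
$$
Let $I$ count the selections before $\zeta$ that are not regular. By (14),
$$
c\sqrt L\le\mathbb E|X_\zeta|+B\,\mathbb EI+B.\tag{16}
$$
If $\alpha=1/2$, then $I\le G_\zeta$ and the claim follows.

Let $\alpha<1/2$, and fix an integer $k\ge2$. Write $I=I'+I''$, where $I''$ counts the cheap selections with $d>k$. The gap bounds give $I'\le B\lambda^{-k}G_\zeta$. To bound $I''$, define on ordinary states
$$
\psi=\begin{cases}3\cdot\mathbb I\{u\ne-1\},&d>k,\\ 2\cdot3^{d-k}\,\mathbb I\{u=1\},&d\le k,\end{cases}
$$
and let $\psi=0$ elsewhere. The drift of $\psi$ is $-1$ at the selections counted by $I''$. It is at most $0$ at a regular stay, at most $6\cdot3^{-k}$ at a regular switch, and at most $3$ otherwise. Since $0\le\psi\le3$, optional stopping gives
$$
\mathbb EI''\le3+6\cdot3^{-k}\,\mathbb E\zeta+3\,\mathbb EI' .
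$$
Substituting in (16), we obtain
$$
c\sqrt L\le B\lambda^{-k}\,\mathbb E\big[|X_\zeta|+G_\zeta\big]+B3^{-k}L+B .
$$
Choose the least $k$ for which $B3^{-k}L\le c\sqrt L/2$. Then $3^k$ is of order $\sqrt L$, so $\lambda^k$ is of order $L^{\alpha-1/2}$. The claim follows, and (15) gives $V(L)\ge2L/g+cL^\alpha$.

### E. The Upper Bound

By (13) and the regular rule, $h(\mathbf 1)=g$. The function $h$ is convex and symmetric in its two arguments, so Lemma 4 gives $T^\star=g/2$. For $\alpha=1/2$ the upper bound is now Proposition 3. For $\alpha<1/2$ we verify (12) with $w=\mathbf 1/g$, $p=2-2\alpha$, $\kappa=1$ and $Y'=Y_\sigma$.

First select arm 3 and then arm 2. A *cycle* begins just after a switch from arm 3 to arm 2, and ends with the next such switch. A *plain* cycle makes only regular selections. A cycle of *type* $(a,k)$, with $k\ge2$, differs only in that it stays if arm $a$ is current, $u=0$ and $d=k$. This happens with probability $3^{1-k}$.

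The increment of a selection depends on $(u,d)$, on $z'$, and on whether $y'$ equals the value last seen on that arm. The last of these is a fresh fair bit. The increment does not depend on $u'$, which is uniform and independent of the rest. Therefore cycles of prescribed types have independent increments. Their lengths have geometric tails, uniformly in the type.

The mean of $\chi$ is the same at the two ends of a cycle. By (14), a plain cycle changes $X$ by $0$ on average. A cycle of type $(a,k)$ changes it by $\pm3^{1-k}(\frac32g+\eta_k)$ on average, with the plus sign for $a=2$. Its mean total gap is $3^{1-k}\eta_k\le B3^{-pk}$. The mean change of $Y^{(2)}+Y^{(3)}$ lies in $[0,B]$ for every cycle, and is a positive constant for a plain one.

Given $x$ and $\xi=(\xi_2,\xi_3)$, let $k$ be the largest integer with $3^{-k}\ge\theta|\xi_2-\xi_3|/x$, where $\theta$ is a large constant. Taking $\delta$ small ensures that $k\ge2$. Use a deterministic number of cycles of type $(a,k)$, with the appropriate $a$, to bring $\mathbb EX$ within $B$ of $\xi_2-\xi_3$. If $\xi_2=\xi_3$, use none. At most $x/\theta$ such cycles are needed, so for large $\theta$ they add at most $x$ to the mean sum. Then use plain cycles to bring the mean sum within $B$ of $2x+\xi_2+\xi_3$.

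There are at most $Bx$ independent cycles with bounded fourth moments, which gives the first part of (12). The mean total gap is at most $Bx3^{-pk}\le Bx^{1-p}\|\xi\|^p$, so (13) gives the second part.

Lemma 7, with $x_j=2^{-j}L$ for $j\le\lfloor\log_2L\rfloor$, now yields
$$
V(L)\le 2L/g+B\big(\log L+L^{1-p/2}\big)\le L/T^\star+BL^\alpha.\qquad∎
$$

## Appendix H: Proof of Proposition 5

### A. The Open Set

Identify $\mathbb Z_3$ with $\{1,2,3\}$. Let $\mathcal S=\mathbb Z_3^2$ and $f(y,z)=\mathbb I\{y=1\}$. Put
$$
(\vartheta_{ab})=\begin{pmatrix}0&1&2\\3&0&1\\2&1&0\end{pmatrix}.
$$
For large $\Lambda$, let $q_b$ be the distribution on $\mathbb Z_3$ with $q_b(a)=e^{-\Lambda\vartheta_{ab}}$ for $a\ne b$. As $\Lambda\to\infty$, we have $\log q_b(a)=-\Lambda\vartheta_{ab}+o(1)$ for all $a,b$, and $D_{\rm KL}(q_a\|q_b)=\Lambda\vartheta_{ab}+o(1)$.

Under the *base* TPM $P_k^\circ$, the state $(y,z)$ moves to $(y',z')$, where $y'$ is uniform and, independently, $z'-y\sim q_k$. Every row of $(P_k^\circ)^2$ is uniform.

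We fix a large $\Lambda$, and then take $(P_1,P_2,P_3)$ in a sufficiently small open neighbourhood of the base triple. The triples in it for which $P_1$ is uniquely best form an open set. This set is non-empty, since one may slightly raise the probability of $y'=1$ under $P_1^\circ$.

Let $C=(P_1,P_2,P_3)$, and let $\ell_{ab}$ be the LLR of $P_a$ against $P_b$ accumulated on arm $a$. The four coordinates of $Y$ are
$$
Y^{(1)}=\ell_{12}+\ell_{21},\quad Y^{(2)}=\ell_{13}+\ell_{31},\quad Y^{(3)}=\ell_{12}+\ell_{23}+\ell_{31},\quad Y^{(4)}=\ell_{13}+\ell_{21}+\ell_{32}.
$$
Let $\mathbf m_a$ be the stationary mean increment of $Y$ when arm $a$ is selected repeatedly. The vectors $\mathbf m_1/\Lambda$, $\mathbf m_2/\Lambda$, $\mathbf m_3/\Lambda$ can be made arbitrarily close to
$$
(1,2,1,2),\qquad(3,0,1,3),\qquad(0,2,2,1).
$$
These three vectors sum to $(4,4,4,6)$. Each has inner product $4$ with $(1,1,1,0)$. Their first three coordinates form a matrix of determinant $-8$. By continuity, two facts follow.

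(i) There is $w=(w_1,w_2,w_3,0)$ with $w_1,w_2,w_3>0$ and $\langle w,\mathbf m_a\rangle=1$ for all $a$.

(ii) For some $\delta>0$ and all $\|\xi\|\le\delta x$, there are $n_a\in[0,Bx]$ such that $\sum_an_a\mathbf m_a\ge x\mathbf 1+\xi$, with equality in the first three coordinates.

Let $\mathbf r_a(i)$ be the mean increment of $Y$ on arm $a$ at delay $1$ from state $i$, and put $\varphi_a=\sum_{k\ge0}P_a^k(\mathbf r_a-\mathbf m_a)$. While arm $a$ is selected repeatedly,
$$
Y_t+\varphi_a(i_a(t))-t\,\mathbf m_a\quad\text{is a martingale with bounded increments.}\tag{17}
$$
At the base triple $\mathbf r_a$ is constant, and nearby chains mix at a uniform geometric rate. So $\varphi_a\to0$ as the neighbourhood shrinks. The increments at delays $d\ge2$ also tend to zero uniformly in $d$, because every row of $P_k^d$ is a mixture of rows of $P_k^2$.

### B. The Upper Bound

Given $x$ and $\xi$, select arm $a$ exactly $\lceil n_a\rceil$ times in a row, for $a=1,2,3$. Let $Y'$ be the resulting vector $Y_\sigma$ minus the deterministic surplus in the fourth coordinate of (ii). By (17) and (i), condition (12) holds with $\kappa=0$.

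Apply Lemma 7 with $x_j=x_{j-1}^{2/3}$, stopping when $x_j<8$. There are $O(\log\log L)$ stages, and $x_{j-1}^2/x_j^3=1$. Hence
$$
V(L)\le L\|w\|_1+B\log\log L.\tag{18}
$$

### C. The Cost of Changing Arms

Let $v(s)=\langle w,\varphi_a(i_a)\rangle$, where $a$ is the arm selected last. The process $\langle w,Y_t\rangle+v(s_t)-t$ has zero drift when the arm is repeated. If the neighbourhood is small enough, its drift is at most $-1/2$ when the arm is changed.

Let $\zeta=\zeta_{L\mathbf 1}$ have finite mean, and let $I$ count the changes of arm before $\zeta$. Define the planar process
$$
X_t=\big(Y_t^{(1)}-L,\ Y_t^{(3)}-Y_t^{(2)}\big),
$$
and write $|\cdot|$ for the Euclidean norm. Then $|X_0|=L$, and arm 3 does not move $X$. Since $Y_\zeta\ge L\mathbf 1$, we have $|X_\zeta|\le B\langle w,Y_\zeta-L\mathbf 1\rangle$. Optional stopping gives
$$
\mathbb E\zeta\ge L\|w\|_1+c\,\mathbb E\big[|X_\zeta|+I\big]-B.\tag{19}
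$$

### D. One Run Cannot Bring $X$ Close to Zero

**Claim.** Suppose that $|X|=x$ is large at some stopping time, and that a single arm is selected from then on. The conditional probability that $|X|$ is ever at most $x^{1/3}$ is at most $Bx^{-1/10}$.

*Proof.* Only arms 1 and 2 need attention. We first check that the noise is two-dimensional. At the base triple, a repeated selection of arm 1 adds $F(z'-y)$ to $X$, where
$$
F=\big(\log(q_1/q_2),\ \log(q_3/q_2)\big).
$$
A repeated selection of arm 2 adds $-F(z'-y)$. The three values of $F/\Lambda$ are close to $(1,-1)$, $(-3,-1)$ and $(-1,1)$, so they are not collinear.

Condition on the first and last states of two consecutive transitions. As the $z$-component of the middle state varies, the two-step increment of $X$ takes non-collinear values, each with positive probability. Its conditional covariance is thus positive definite. There are finitely many pairs of end states, so this remains true throughout a small neighbourhood.

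Re-index time so that $t=0$ is just after the first selection of the run. By (17),
$$
X_t=X_0+t\beta+M_t+O(1),\qquad|X_0|=x+O(1),
$$
where $M$ is a martingale with bounded increments. The vector $\beta/\Lambda$ is close to $(1,-1)$ for arm 1 and to $(3,1)$ for arm 2, so $\beta\ne0$.

Let $t_0$ be an even integer within $2$ of $x/|\beta|$. By the Azuma–Hoeffding inequality and union bounds, with probability $1-O(1/x)$ we have both
$$
|M_t|\le(t+x)^{3/5}\ \text{ for all }t,\qquad|M_t-M_{t_0}|\le x^{2/5}\ \text{ whenever }|t-t_0|\le x^{2/3}.
$$
Suppose that these hold and that $|X_t|\le x^{1/3}$ for some $t$. Then $\big|t|\beta|-x\big|\le(t+x)^{3/5}+x^{1/3}+O(1)$, which forces $|t-t_0|\le x^{2/3}$. If $e$ is a unit vector orthogonal to $\beta$, it follows that $|\langle e,X_{t_0}\rangle|\le2x^{2/5}$.

Given the states of the arm at even times, $\langle e,X_{t_0}-X_0\rangle$ is a sum of $t_0/2$ independent bounded variables, each of variance at least $c$. By the Berry–Esseen theorem, such a sum falls in a given interval of length $l$ with probability at most $B(1+l)/\sqrt{t_0}$. Taking $l=4x^{2/5}$ proves the claim. ∎

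### E. The Final Steps

Put $k=\lfloor\frac12\log_3\log L\rfloor$ and $x_j=L^{3^{-j}}$, so that $x_k\ge e^{\sqrt{\log L}}$. Under any rule, split the selections into maximal runs on one arm. Each run is an initial segment of the infinite run in the claim.

By the claim and a union bound, with probability at least $1-Bkx_k^{-1/10}\ge1/2$ we have $|X|\ge x_j$ throughout the $j$th run, for every $j\le k$. On this event, either $I\ge k$ or $|X_\zeta|\ge x_k\ge k$. So (19) gives
$$
V(L)\ge L\|w\|_1+c\log\log L
$$
for large $L$. Together with (18), this shows that $V(L)=L\|w\|_1+\Theta(\log\log L)$. By Propositions 1 and 3, $V(L)/L\to1/T^\star$, and hence $\|w\|_1=1/T^\star$. ∎
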